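\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of Supervised Distributed Computing with Local Rollbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Supervised Distributed Computing with Local Rollbacks}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the supervised model of Augustine, Scheideler and Werthmann, a supervisor that sees no data assigns the tasks of a directed acyclic graph (DAG) to random workers. Each worker is adversarial with probability at most $\beta$, and the honest workers and the target can verify what they receive. We derive the scheduling guarantees for this model from one property: workers are dismissed alone or in pairs, and every dismissal removes an adversarial worker. For paths and fixed $\beta\le 1/12$, we get a short proof that the original scheduler has overhead $1+O(\beta)$. For DAGs with $n$ tasks, degree $d$ and span $D$, and for $\beta\le(2(2d+1))^{-2-\epsilon}$ with constant $\epsilon>0$, we prove the original bounds for a scheduler with an amended, local rollback rule. On an extension with at most $6n$ tasks, it needs $O((D+\log n)/\epsilon)$ rounds with high probability and transmits each input and output $O(1)$ times in expectation. Some amendment is necessary: with the original rule and the original extension, there are DAGs of degree $2$ and size polynomial in $D$ on which the adversary can force $\Omega(D\log D)$ rounds, for any fixed $\beta>0$.
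\end{abstract}

\section{Introduction}

A server that hands out tasks to untrusted volunteers becomes a bottleneck if all inputs and outputs have to pass through it. Augustine, Scheideler and Werthmann~\cite{ASW} proposed to let the workers exchange and check the data themselves. The server, now called the supervisor, only draws workers and reacts to their complaints. Their main results are two theorems, one for paths and one for arbitrary task graphs, stating that this causes little overhead if adversarial workers are rare enough.

The difficulty is that an adversarial worker may behave well for a long time and strike when it does the most damage. The analysis in~\cite{ASW} deals with this three times: by a domination argument between strategies for the source, by a recurrence over strategies for the target, and by delay sequences for the runtime. This suggests the following question:

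\medskip
\emph{Can these guarantees be obtained by counting workers, without studying the strategies of the adversary?}
\medskip

For paths they can, with the scheduler as it stands. For general graphs they can once the rollback rule is made local, and this change also repairs an error in the original runtime bound.

\subsection{The supervised framework}

We use the model of~\cite{ASW}. A computation is a DAG $G=(V,E)$ of $n$ \emph{tasks}, each of which needs the outputs of its predecessors. The \emph{span} $D$ is the length of a longest directed path, and the \emph{degree} $d\ge1$ bounds all indegrees and outdegrees. \emph{Initial} tasks have no predecessors and get their input from a \emph{source}. \emph{Final} tasks have no successors and deliver their output to a \emph{target}. The words \emph{neighbor}, \emph{adjacent} and \emph{connected} refer to the underlying undirected graph.

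The supervisor, the source and the target are reliable. Whenever the supervisor draws a worker, that worker is adversarial with probability at most a fixed $\beta$, conditioned on everything that happened before. Each draw counts as a separate worker. Adversarial workers may collude and know the entire past, but not the future draws. Honest workers stay honest and available, and their messages are delivered.

Time is divided into rounds. Within one round, a worker can receive its inputs, verify them, execute its task and reply to the supervisor. For a final task, the round includes the verdict of the target. As in Theorems~1 and~2 of~\cite{ASW}, we assume that honest workers and the target can tell whether the data they receive is the correct output of the respective task. The computation \emph{terminates} once the target has accepted the outputs of all final tasks, so its result is always correct. Also as in~\cite{ASW}, a graph may be \emph{extended} by \emph{relays}, which are tasks that only verify and forward data. ``W.h.p.'' means with probability at least $1-n^{-c}$, for a constant $c$ of our choice.

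\subsection{Related work}

The closest work is~\cite{ASW}, to which the model, the path scheduler and the bounds we aim for are due. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann~\cite{AHKSW} later gave a different scheduler that tolerates any constant $\beta<1$. It draws $\Theta(\log n)$ workers per task, takes $O(D\log d\log\log n+\log n)$ rounds, and is analyzed with witness sequences. They also note that $O(D)$ rounds are easy to achieve if every task is executed $\Theta(\log n)$ times. We stay in the regime of~\cite{ASW}, where a task has one worker at a time.

Our tools are known. Removing two parties of which at least one is corrupt is the player elimination technique of Hirt, Maurer and Przydatek~\cite{HMP}. Charging each rollback to an adversarial worker is how~\cite[Lemma~1]{ASW} bounds the runtime on a path, and our Lemma~\ref{lem:pathtime} is that argument. Following the predecessors that finish last goes back to Graham~\cite{Graham}. Indexing the draws by task and serial number is borrowed from the resampling table of Moser and Tardos~\cite{MT}. Union bounds over connected sets are familiar from Beck's work on the local lemma~\cite{Beck}, and the way we count these sets is standard (cf.~\cite[Lemma~2.1]{BCKL}).

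\subsection{Our contributions}

In Section~\ref{sec:path} we prove the path theorem~\cite[Theorem~1]{ASW} for the original scheduler. A single linear inequality (Lemma~\ref{lem:dismiss}) replaces both the domination argument and the recurrence.

In Section~\ref{sec:dag} we prove the DAG theorem~\cite[Theorem~2]{ASW}, with the same range of $\beta$ and the same conclusions, \emph{for an amended scheduler}: a complaint undoes at most one finished task, and the descendants of that task are left alone. The runtime follows from one union bound, and the bounds for the source and the target follow from the same inequality as for paths. We need neither a leveled network nor long lists of relays at the initial and final tasks. We also get that every task is executed $O(1)$ times in expectation.

In Section~\ref{sec:cascade} we show that the DAG theorem cannot be proved for the scheduler and the extension of~\cite{ASW} as they stand, because the runtime bound~\cite[Lemma~7]{ASW} is false for them. We do not know whether some other extension would rescue the unamended scheduler.

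\section{The Case of Paths}\label{sec:path}

We begin by restating the path scheduler of~\cite{ASW}. The supervisor keeps a set $F$ of \emph{finished} tasks, which is initially empty and always forms a prefix of the path. In each round it draws a worker $p_v$ for the first task $v\notin F$. This worker gets its input from the worker of the preceding task, or from the source. There are three outcomes.
\begin{itemize}
\item If $p_v$ replies DONE (and the target accepts, in case $v$ is final), then $v$ enters $F$.
\item If $p_v$ replies REJECT and $v$ has a predecessor $u$, then $u$ leaves $F$, and $p_u$ and $p_v$ are \emph{dismissed}.
\item In all other cases, including silence, $p_v$ is dismissed.
\end{itemize}
An honest worker rejects only an input that is wrong or missing. Otherwise it replies DONE and from then on delivers the correct output. Hence the scheduler has the following property.
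\begin{quote}
\textbf{(P)} Every dismissal removes either one worker or the workers of two adjacent tasks, and at least one removed worker is adversarial.
\end{quote}

\begin{theorem}\label{thm:path}
Let $G$ be a path of $n$ tasks and fix $\beta\le1/12$. Against every adversary, the computation terminates correctly within $(1+O(\beta))n$ rounds, w.h.p. In expectation, the source sends the input at most $1+4\beta$ times, the target receives an output at most $1+4\beta$ times, and the computational and communication work of the honest workers is at most $1+4\beta$ times the work for $\beta=0$.
\end{theorem}

We deal with the runtime first.

\begin{lemma}\label{lem:pathtime}
If $\beta\le1/12$, the computation is still running after $n+t$ rounds with probability at most $e^{\beta n-t/4}$.
\end{lemma}
\begin{proof}
Let $A$ be the number of adversarial workers drawn in the first $n+t$ rounds. By (P), at most $A$ of these rounds contain a dismissal. Such a round decreases $|F|$ by at most $1$, and every other round increases it by $1$. If the computation is still running, then $n>|F|\ge n+t-2A$, so $A>t/2$. Since $\E[2^A]\le(1+\beta)^{n+t}$, Markov's inequality bounds the probability of this by $e^{\beta(n+t)}2^{-t/2}\le e^{\beta n-t/4}$.
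\qed
\end{proof}

All remaining claims come from the next lemma. We state it for arbitrary graphs so that we can use it again.

\begin{lemma}\label{lem:dismiss}
Suppose that every task has at most $\Delta-1$ neighbors, where $\Delta\beta<1$. Consider a scheduler that satisfies (P) and draws workers only at the start of a round, one each for some of the tasks that have none. Then for every task $v$, the number $x(v)$ of dismissed workers of $v$ satisfies
\[
  \E[x(v)]\le\frac{\Delta\beta}{1-\Delta\beta}.
\]
\end{lemma}
\begin{proof}
Stop the computation after $T$ rounds, so that $M=\max_v\E[x(v)]$ is finite. Let $a(u)$ be the number of adversarial workers drawn for $u$. At most $1+x(u)$ workers are drawn for $u$, and each draw is decided on before its outcome is known. Summing over the rounds gives $\E[a(u)]\le\beta(1+M)$.

By (P), each dismissal that involves $v$ removes an adversarial worker of $v$ or of a neighbor of $v$, and no worker is removed twice. Thus
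\[
  x(v)\le a(v)+\sum_{u\text{ adjacent to }v}a(u).
\]
Taking expectations yields $M\le\Delta\beta(1+M)$. Solve for $M$ and let $T\to\infty$.
\qed
\end{proof}

To obtain Theorem~\ref{thm:path}, use Lemma~\ref{lem:pathtime} with $t=\lceil4\beta n+4c\ln n\rceil$. This is $O(\beta n)$ for fixed $\beta>0$, and the case $\beta=0$ is trivial. By Lemma~\ref{lem:dismiss} with $\Delta=3$, each task gets at most $1+3\beta/(1-3\beta)\le1+4\beta$ workers in expectation. For each worker of a task, the input of that task is sent and verified at most once, the task is executed at most once, and, if it is final, at most one output goes to the target. For $\beta=0$ each of these costs arises exactly once, so the theorem follows by linearity of expectation.

\section{The Case of General DAGs}\label{sec:dag}

As in~\cite{ASW}, the \emph{wavefront} consists of the tasks outside $F$ whose predecessors are all in $F$. In each round, every task $v$ of the wavefront is executed by its worker $p_v$, which is drawn first if $v$ has none. An honest $p_v$ replies DONE, or REJECT($R$) if the set $R$ of predecessors with a wrong or missing output is nonempty. The \emph{local scheduler} processes the replies of a round one by one, in any order.
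\begin{itemize}
\item If $p_v$ replies DONE (and the target accepts, in case $v$ is final), then $v$ enters $F$.
\item If $p_v$ replies REJECT($R$) for a nonempty set $R$ of predecessors, then one task $u\in R\cap F$ leaves $F$, and $p_u$ and $p_v$ are dismissed. If all tasks of $R$ have already left $F$ in this round, the reply is ignored and $p_v$ stays on.
\item In all other cases, $p_v$ is dismissed.
\end{itemize}
Property (P) holds for the same reason as before, and on a path this is exactly the scheduler of Section~\ref{sec:path}. The difference from~\cite{ASW} lies in the second rule. There, all tasks of $R$ and all their descendants leave $F$, and every execution uses a new worker.

\begin{theorem}\label{thm:dag}
Every DAG $G$ with $n$ tasks, degree $d$ and span $D$ has an extension $G'$ with at most $6n$ tasks for which the following holds. If $\beta\le(2(2d+1))^{-2-\epsilon}$ for a constant $\epsilon>0$, then against every adversary the local scheduler terminates correctly on $G'$ within $O((D+\log n)/\epsilon)$ rounds, w.h.p. In expectation, the source sends each input $O(1)$ times, the target receives each output $O(1)$ times, and each task is executed $O(1)$ times.
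\end{theorem}

The extension just lowers the degree by a constant factor, which we need in order to reach the stated constant in the bound on $\beta$. Let $b=\lfloor d/2\rfloor+1$. For each task $v$, split the incoming edges into at most two nonempty groups of size at most $b$, and do the same with the outgoing edges. Each incoming group is redirected to a relay of its own, which has an edge to $v$. If $v$ is not final, it gets a single edge to a relay $v'$, and each outgoing group starts at a relay of its own, which has an edge from $v'$.

The resulting graph $G'=(V',E')$ has at most $6n$ tasks and the same initial and final tasks as $G$. Every task has at most $b+1$ neighbors (for $d=1$ there is at most one group on each side), and every directed path has at most $L=4(D+1)$ tasks.

A \emph{profile} is a function $\mu:V'\to\{0,1,2,\dots\}$ whose support is nonempty and connected. Its \emph{slots} are the pairs $(v,j)$ with $1\le j\le\mu(v)$, and its \emph{size} is the number of slots. We call a slot $(v,j)$ \emph{bad} if a $j$-th worker is drawn for $v$ and this worker is adversarial. The key step is that a long computation leaves behind a large profile in which almost half of the slots are bad.

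\begin{lemma}\label{lem:witness}
If the computation is still running after $T$ rounds, then there is a profile of some size $s\ge T/3$ with at least $(s-L)/2$ bad slots.
\end{lemma}
\begin{proof}
Let $f(v)\le\infty$ be the round in which $v$ first enters $F$, and let $x(v)$ count the workers of $v$ dismissed in the first $T$ rounds. Start at a final task with $f>T$ and keep moving to a predecessor with the largest value of $f$ until an initial task is reached. Call the resulting directed path $P$. Let $U$ be the connected component containing $P$ in the subgraph induced by $P\cup\{v:x(v)\ge1\}$. Put $\mu(v)=x(v)+1$ on $P$, $\mu(v)=x(v)$ on $U\setminus P$, and $\mu(v)=0$ elsewhere. This is a profile with support $U$. Let $s$ be its size.

The dismissed workers of the tasks in $U$ occupy $s-|P|\ge s-L$ slots of $\mu$. If a dismissal involves two tasks and one of them is in $U$, then so is the other, by the definition of $U$. By (P), at least half of these slots are therefore bad.

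To bound $T$, consider the start of a round $t\le T$. Let $v$ be the first task on $P$ with $f(v)\ge t$. Then $v\notin F$. By the choice of $P$, every predecessor of $v$ has been in $F$ at some time, and hence so has every proper ancestor of $v$. Starting at $v$, keep moving to a predecessor outside $F$ as long as there is one. The walk ends at a task $w$ of the wavefront. Every task on it other than $v$ has left $F$ and so has lost a worker, which shows that $w\in U$.

In round $t$, either $w$ enters $F$, or its worker is dismissed, or its reply is ignored. In the last case the worker of a predecessor of $w$ is dismissed in this round, and that predecessor is in $U$ too. So in every round some task of $U$ enters $F$ or loses a worker. A task $u\in U$ loses $x(u)$ workers and enters $F$ at most $x(u)+1$ times. Hence $T\le\sum_{u\in U}(2x(u)+1)\le3s$.
\qed
\end{proof}

Next we count the profiles.

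\begin{lemma}\label{lem:count}
There are at most $6n(2d+1)^s$ profiles of size $s$.
\end{lemma}
\begin{proof}
Explore a connected set of $k$ tasks by breadth-first search from a given root. For each visited task and each of its neighbors in $G'$ other than its parent, write one bit that tells whether this neighbor becomes its child. After padding with zeros we have $bk+1$ bits with $k-1$ ones, and they determine the set. The number of such sets with a given root is thus at most
\[
 \binom{bk+1}{k-1}\le\sum_{i\le k}\binom{bk}{i}\le\min\{2^b,eb\}^k\le(2d)^k ,
\]
since $2^b\le2d$ for $d\le4$ and $eb\le2d$ for $d\ge5$. Each set supports $\binom{s-1}{k-1}\le\binom sk$ profiles of size $s$. There are at most $6n$ roots, and $\sum_k\binom sk(2d)^k=(2d+1)^s$.
\qed
\end{proof}

We can now prove Theorem~\ref{thm:dag}. Any fixed $i$ slots are all bad with probability at most $\beta^i$: in whatever order they are filled, the next one is bad with conditional probability at most $\beta$. So a fixed profile of size $s\ge L$ has at least $(s-L)/2$ bad slots with probability at most $2^s\beta^{(s-L)/2}$. Let $\gamma=2(2d+1)$ and $r=\lceil2(L+c\log_\gamma n)/\epsilon\rceil$. By Lemmas~\ref{lem:witness} and~\ref{lem:count} and $\beta\le\gamma^{-2-\epsilon}$, the computation is still running after $3(L+r)$ rounds with probability at most
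\[
 \sum_{s\ge L+r}6n\,\gamma^s\beta^{(s-L)/2}
 \le 6n\sum_{s\ge L+r}\gamma^{L-\epsilon(s-L)/2}
 \le\frac{6n^{1-c}}{1-6^{-\epsilon/2}} .
\]
As $\epsilon$ is a constant and $c$ is arbitrary, this gives the runtime bound.

For the other claims, apply Lemma~\ref{lem:dismiss} with $\Delta=2d+1\ge b+2$. Since $\Delta\beta\le1/(8d+4)$, every task loses at most $1/(8d+3)\le1/11$ workers in expectation. A worker executes its task again only after an ignored reply, which cannot happen at an initial task, and it delivers to the target at most once. So each input and each output is transmitted at most $12/11$ times in expectation. Finally, every ignored reply at a task $v$ comes with a dismissal at one of its at most $d$ predecessors in the same round. The expected number of executions of $v$ is therefore at most $1+(d+1)/(8d+3)\le13/11$. This completes the proof of Theorem~\ref{thm:dag}.

\section{The Case of Cascading Rollbacks}\label{sec:cascade}

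This section explains why we amended the scheduler. The proofs above do not depend on it. We call the DAG scheduler of~\cite{ASW} \emph{cascading}: it draws a new worker for every execution, and on REJECT($R$) it removes $R$ and all descendants of $R$ from $F$. It is run on \emph{leveled} networks, in which every edge leads from one level to the next. The extension used in~\cite{ASW} then attaches a list of relays to every initial and every final task, with all initial lists of the same length.

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and let every draw be adversarial independently with probability $\beta$. There are leveled networks of degree $2$, arbitrarily large span $D$ and size polynomial in $D$ on which an adversary forces the cascading scheduler to take $\Omega(D\log D)$ rounds with probability $1-o(1)$. The hidden constant depends on $\beta$. The same holds after the lists are attached.
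\end{theorem}
\begin{proof}
Let $K$ be a large integer, $m=K^3$ and $k=\lfloor\frac12\log_{1/\beta}K\rfloor-1$. Then $1\le k\le K$ and $\beta^{k+1}\ge K^{-1/2}$. The network has a path $z_1,\dots,z_{3m}$, called the \emph{spine}, and the following parts for each $i$ with $2m<i\le3m$.
\begin{itemize}
\item A \emph{feeder}, which is a path of $i-1$ tasks whose last task has an edge to $z_i$. Its last $k$ tasks form the \emph{trap}.
\item For each $j\in\{1,\dots,K\}$, a \emph{timer}, which is a path of $i-k-j\ge m$ tasks, and a final task $w_{ij}$. The predecessors of $w_{ij}$ are the last task of this timer and task number $i-k-j$ of the feeder, which we call $a_{ij}$.
\end{itemize}
This network is leveled, with all initial tasks on the same level. It has degree $2$, span $D=3m-1$ and $O(Km^2)$ tasks. Adversarial workers act honestly except in the following three steps.

\emph{Setting the timers.} By a Chernoff bound, with probability at least $1-(Km+1)e^{-\beta m/8}$, the spine and every timer get at least $\beta m/2\ge5K^2$ adversarial workers among their first $m$ draws. We condition on this event, which does not affect the other draws. By keeping the right number of these workers silent, the adversary can delay each of these paths by any chosen number of rounds up to $5K^2$. It delays the spine by $5K^2$ rounds, so that $z_i$ is not executed before round $i+5K^2$ for $i>2m$. It delays timer $(i,j)$ by $3Kj+k+j-1$ rounds, so that this timer finishes in round $i+3Kj-1$.

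\emph{Arming the traps.} Feeder $i$ is first finished in round $i-1$. Call its trap \emph{armed} if all $k$ of its workers are adversarial. Task $w_{ij}$ is first executed in round $i+3Kj$. If the trap is not armed then and the worker of $w_{ij}$ is adversarial, this worker rejects $a_{ij}$. The cascade removes the last $k+j\le2K$ tasks of the feeder from $F$, and they are finished again by new workers within $2K$ rounds. This is in time for $w_{i,j+1}$ and before round $i+5K^2$. Each of the $K$ attempts arms an unarmed trap with conditional probability $\beta^{k+1}$. So with probability at least $1-me^{-\sqrt K}$, every trap is armed when the spine reaches it.

\emph{Springing the traps.} From the first execution of $z_i$ on, the $k$ workers of its armed trap withhold their outputs. The rollback moves back through the trap one task per round, and then the trap is recomputed. Thus $z_i$ enters $F$ only $2k$ rounds after its first execution. These $m$ delays occur one after another, so the computation takes at least $2km=\Omega(D\log D)$ rounds.

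If the lists are attached, the adversary acts honestly on them. The initial lists shift all the times above by the same amount, and the final lists do not influence them.
\qed
\end{proof}

These networks have $D+\log n=O(D)$, so Theorem~\ref{thm:lower} contradicts~\cite[Lemma~7]{ASW}. The proof of that lemma assigns probability at most $\beta$ to the event that the \emph{most recent} worker of a given task at a given time is adversarial. But the adversary has a say in which worker is the most recent one, and for the trap tasks this event has probability $1-o(1)$. Our union bound avoids the problem because it fixes the serial number of each worker in advance.

\section{Conclusion}

Property (P) bounds the expected work through a linear inequality, and it bounds the runtime by forcing many adversarial draws into one connected set of tasks. This proves the path theorem of~\cite{ASW} for the original scheduler and the DAG theorem for the local one. We have not examined how Theorem~\ref{thm:lower} affects the particular graphs used in~\cite{ASW} for matrix multiplication and sorting. It would also be interesting to determine the exact worst-case runtime of the cascading scheduler.

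\end{document}
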